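\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\post}{\mu^\star}
\newcommand{\CS}{\mathcal{C}_{\mathrm S}}
\newcommand{\CH}{\mathcal{C}_{\mathrm H}}

\begin{document}

\title{Simplifying the Complexity Analysis of Hierarchical\\ Sequential Monte Carlo via Conditional Sampling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) samplers for Bayesian inverse problems become expensive when the forward map is available only through a stochastic solver. Mart\'inek, Hofstadler, Cox and Scheichl showed that raising the solver accuracy geometrically along $T$ tempering stages preserves a finite-sample error guarantee, while lowering the asymptotic cost by a factor proportional to $T$. Their proof imports the guarantee from a coupling analysis of SMC. We give a short, self-contained proof of their theorem with the same hypotheses, parameters and constants. It rests on one inequality for the conditional law of a particle given the previous generation, which follows from the spectral gap by an induction of a few lines. No coupling, warm start or mixing time is needed.
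\end{abstract}

\section{Introduction}

In many Bayesian inverse problems the likelihood involves a forward map that can only be simulated. A \emph{stochastic solver} returns a random approximation of this map, and both its accuracy and its cost grow with a parameter $S$. Pseudo-marginal kernels \cite{AR} allow such a solver to be used inside a tempered Sequential Monte Carlo (SMC) sampler \cite{DDJ}. However, a small bias requires a large $S$, and the \emph{standard} sampler pays this price at each of its $T$ tempering stages.

The \emph{hierarchical} sampler of Mart\'inek, Hofstadler, Cox and Scheichl \cite{MHCS} uses the accuracies $S_t=\gamma^{t-T}S_T$ with $\gamma>1$. Their main result \cite[Theorem~3.1, stated in full as Theorem~4.4]{MHCS} has two parts. Both samplers, with explicit parameters, estimate posterior expectations to within $\varepsilon$ with probability at least $3/4$. Moreover, the ratio of their costs is of order $T$ as $\varepsilon\searrow0$. The second part comes from a geometric sum. The difficulty lies in the first, which is obtained in \cite{MHCS} by invoking a result of Marion, Mathews and Schmidler \cite[Corollary~3.1]{MMS}.

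The proof in \cite{MMS} is the closest earlier work. It attaches an exact draw from the current target to each particle by a maximal coupling, and argues that these draws are independent. It then shows that the resampled particles form a warm start, conditionally on successful coupling and a controlled average weight. Finally, it converts the spectral gap into a mixing time and solves a recursion for the probability of success. The same scheme underlies \cite{MMS2,LCV}. Le Fay, Chopin and Vihola \cite[Theorem~2.2 and Section~3.1]{LCV} state the resulting bound in terms of a $\beta$-mixing time, and point out that a spectral gap does not control this quantity; see also Remark~\ref{rem:coupling}. A different route expands the variance of the unnormalized particle measure \cite{Sch,LS}. Those bounds use hyperboundedness or log-Sobolev inequalities and a number of particles at least linear in $T$, whereas the number in \cite{MHCS} is logarithmic in $T$.

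The idea of our proof is as follows. Given the past, the particles of stage $t$ are already independent, with a common random law $q_t$. It therefore suffices to compare $q_t$ with the target, one test function at a time. As long as the average weight stays above $1/2$, reweighting enlarges the expected discrepancy by a bounded factor, and mutation shrinks it by a much stronger one. This estimate does not depend on how likely the average weights are to stay above $1/2$. Hence it can be proved first, and then applied to the weights themselves.

Several ingredients are borrowed. Conditional independence and induction over test functions are classical in particle filtering \cite{DM,CD}. A threshold on the average weight appears in \cite{HSL} and in \cite{MMS}, where it is also controlled by Hoeffding's inequality. Offsetting a bounded density ratio by $L^2$ contraction is the basis of the stability estimates in \cite{Sch}. What we add is their combination in Lemma~\ref{lem:stab}.

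\medskip
\noindent The contributions of this note are the following.
\begin{enumerate}
\item We bound the error of the sampling laws $q_t$ uniformly in $t$, and deduce that the average weights rarely become small -- see Lemmas~\ref{lem:stab} and~\ref{lem:weights}. These two short lemmas replace the coupling analysis.
\item We derive the error bound and the cost gain of \cite{MHCS} with all constants unchanged -- see Theorems~\ref{th:error} and~\ref{th:cost}. The only outside results used are the inequalities of Markov, Jensen and Hoeffding.
\end{enumerate}

Section~\ref{sec:bip} fixes the setting, and Section~\ref{sec:alg} recalls the sampler and its complexity gain. Section~\ref{sec:analysis} contains the proof. A moment computation for independent variables, needed only to match a numerical constant, is given in the appendix.

\section{Posteriors defined by stochastic solvers}\label{sec:bip}

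We work in the setting of \cite[Section~4.1]{MHCS} and write $\mu(f)=\int f\,\td\mu$. Let $\mu_0$ be a prior on a Polish space $\mathcal U$, let $G:\mathcal U\to\R^p$ be measurable, and let $y\in\R^p$ be data with positive definite noise covariance $\Gamma$. The posterior is
\[
\post(\td u)\propto\exp\bigl(-\tfrac12\|y-G(u)\|_{\Gamma^{-1}}^2\bigr)\,\mu_0(\td u).
\]
A stochastic solver is a measurable map $\widetilde G:\mathcal U\times\mathcal E\to\R^p$, where $\mathcal E$ is a Polish noise space. At accuracy $S>0$ and parameter $u$, the noise has a density $k_S(u,\cdot)>0$ with respect to a fixed measure $\nu$. Put $\widetilde\Phi(u,e)=\frac12\|y-\widetilde G(u,e)\|_{\Gamma^{-1}}^2$.

Throughout, $T\geq1$ and a tempering schedule $0=\beta_0<\dots<\beta_T=1$ are fixed. The tempered probability measures on $\mathcal U\times\mathcal E$ and the incremental weights are
\begin{align*}
\widetilde\mu_t^S(\td u,\td e)&=z_{t,S}^{-1}\exp\bigl(-\beta_t\widetilde\Phi(u,e)\bigr)\,k_S(u,e)\,\mu_0(\td u)\,\nu(\td e),\\
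w_{t,S,S'}(u,e)&=\exp\bigl((\beta_{t-1}-\beta_t)\widetilde\Phi(u,e)\bigr)\,k_{S'}(u,e)/k_S(u,e),
\end{align*}
where $z_{t,S}$ is the normalizing constant. The $\mathcal U$-marginal of $\widetilde\mu_T^S$ is denoted by $\mu_S^{\mathrm m}$. We write $\mathcal F_b$ for the set of measurable $f:\mathcal U\to[-1,1]$, and regard its elements also as functions on $\mathcal U\times\mathcal E$.

\section{The hierarchical sampler}\label{sec:alg}

For $1\le t\le T$ and every $S$ at least as large as a threshold $S_{\mathrm E}>0$, let $P_{t,S}$ be a Markov kernel that leaves $\widetilde\mu_t^S$ invariant and has absolute spectral gap $\rho_t(S)\in(0,1]$. That is,
\begin{equation}\label{eq:gap}
\|P_{t,S}\varphi\|_{L^2(\widetilde\mu_t^S)}\le\bigl(1-\rho_t(S)\bigr)\|\varphi\|_{L^2(\widetilde\mu_t^S)}
\qquad\text{whenever }\widetilde\mu_t^S(\varphi)=0.
\end{equation}
The kernels in \cite{MHCS} are also reversible, which we shall not use.

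Given accuracies $S_0\le\dots\le S_T$ and integers $N,M\ge1$, the sampler generates particles $X_t^n=(u_t^n,e_t^n)$, $1\le n\le N$. It draws $X_0^1,\dots,X_0^N$ independently from $\widetilde\mu_0^{S_0}$, and then performs two steps for each $t=1,\dots,T$.
\begin{enumerate}
\item \emph{Resampling.} Select $N$ parents independently from $X_{t-1}^1,\dots,X_{t-1}^N$, with probabilities proportional to $w_{t,S_{t-1},S_t}(X_{t-1}^n)$.
\item \emph{Mutation.} Move each selected parent independently by $M$ transitions of $P_{t,S_t}$, obtaining $X_t^1,\dots,X_t^N$.
\end{enumerate}
This is \cite[Algorithm~2]{MHCS} in the configuration treated by the main theorem there, with classical importance sampling and no cheap mutation kernel. A transition at accuracy $S$ is charged $S$, so the total cost is $NM\sum_{t=1}^TS_t$. We take $S_t=\gamma^{t-T}S_T$. The choice $\gamma=1$ gives standard SMC, with cost $\CS$, and $\gamma>1$ gives hierarchical SMC, with cost $\CH$.

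\begin{theorem}[Asymptotic gain; {\cite[Theorem~3.1]{MHCS}}]\label{th:main}
Under the hypotheses of Theorem~\ref{th:cost}, including \eqref{eq:gaplim}, the two samplers meet the same error guarantee at tolerance $\varepsilon$, and
\[
\lim_{\varepsilon\searrow0}\frac{\CS}{\CH}\ge(1-\gamma^{-1})\,T.
\]
\end{theorem}

The full statement, with the exact value of the limit, is Theorem~\ref{th:cost} below.

\section{Complexity analysis along the tempering sequence}\label{sec:analysis}

\subsection{The finite-sample error bound}

\begin{assumption}\label{ass}
Given $\gamma\ge1$, there are positive constants $W_\gamma,Z_\gamma,C_{\mathrm B},S_{\mathrm B}$ such that
\begin{align}
w_{t,S,\gamma S}&\le W_\gamma &&\text{for }1\le t\le T,\ S>0,\tag{A1}\label{A1}\\
z_{t-1,S}/z_{t,\gamma S}&\le Z_\gamma &&\text{for }1\le t\le T,\ S>0,\tag{A2}\label{A2}\\
|\mu_S^{\mathrm m}(f)-\post(f)|&\le C_{\mathrm B}/S &&\text{for }f\in\mathcal F_b,\ S\ge S_{\mathrm B}.\tag{A3}\label{A3}
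\end{align}
\end{assumption}

These are the conditions of \cite[Assumption~4.1]{MHCS}.\footnote{There \eqref{A3} is printed for $S>S_{\mathrm B}$, but it is applied at $S_T$, which may equal $S_{\mathrm B}$. We state it as it is used. The difference concerns only the single tolerance $\varepsilon=2C_{\mathrm B}/S_{\mathrm B}$.} The admissible tolerances are those up to
\[
\varepsilon_\gamma=\min\Bigl\{\frac1{3W_\gamma Z_\gamma},\ \frac{2C_{\mathrm B}}{\gamma^{T-1}S_{\mathrm E}},\ \frac{2C_{\mathrm B}}{S_{\mathrm B}}\Bigr\}.
\]

\begin{theorem}[{\cite[Theorem~4.2]{MHCS}}]\label{th:error}
Let Assumption~\ref{ass} hold for some $\gamma\ge1$, and let $0<\varepsilon\le\varepsilon_\gamma$. Run the sampler with
\begin{equation}\label{eq:param}
S_t=\gamma^{t-T}\,\frac{2C_{\mathrm B}}{\varepsilon},\qquad
N=\Bigl\lceil\frac{2\log(128T)}{\varepsilon^2}\Bigr\rceil,\qquad
M=M_\gamma=\Bigl\lceil\frac{\log(16NT)}{r_\gamma}\Bigr\rceil,
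\end{equation}
where $r_\gamma=\min_{1\le t\le T}\rho_t(S_t)$. Then every $f\in\mathcal F_b$ satisfies
\begin{equation}\label{eq:error}
\P\Bigl(\Bigl|\frac1N\sum_{n=1}^Nf(u_T^n)-\post(f)\Bigr|\le\varepsilon\Bigr)\ge\frac34.
\end{equation}
\end{theorem}

The proof occupies the next two subsections.

\subsection{Stability of the sampling laws}

Write $\pi_t=\widetilde\mu_t^{S_t}$ and $K_t=P_{t,S_t}^M$, and let $\|\cdot\|_t$ be the norm of $L^2(\pi_t)$. The density of $\pi_t$ with respect to $\pi_{t-1}$ is $g_t=w_{t,S_{t-1},S_t}\,z_{t-1,S_{t-1}}/z_{t,S_t}$. With $B=W_\gamma Z_\gamma$ and $\alpha=1/(16NT)$, we have
\begin{equation}\label{eq:two}
0<g_t\le B
\qquad\text{and}\qquad
\|K_t\varphi-\pi_t(\varphi)\|_t\le\alpha\|\varphi\|_t
\end{equation}
for $1\le t\le T$ and all bounded measurable $\varphi$. The first bound is \eqref{A1}--\eqref{A2}, and it forces $B\ge1$. The second follows by iterating \eqref{eq:gap}, because $S_t\ge S_{\mathrm E}$ and $(1-r_\gamma)^M\le\exp(-r_\gamma M)\le\alpha$. The two lemmas below use nothing about the targets and kernels except \eqref{eq:two}.

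Let $\eta_t=\frac1N\sum_n\delta_{X_t^n}$, and let $\mathcal H_t$ be the $\sigma$-algebra generated by the particles of the stages before $t$, so that $\mathcal H_0$ is trivial. By construction, given $\mathcal H_t$, the particles $X_t^1,\dots,X_t^N$ are independent with common law $q_t$, where
\[
q_0=\pi_0,\qquad q_t(\varphi)=\frac{\eta_{t-1}(g_tK_t\varphi)}{\eta_{t-1}(g_t)}\quad(t\ge1).
\]
To control the denominators we use the decreasing events
\[
A_t=\bigl\{\eta_{s-1}(g_s)\ge\tfrac12\ \text{ for all }1\le s\le t\bigr\}\in\mathcal H_t,
\]
where $A_0$ is the sure event.

\begin{lemma}[Stability]\label{lem:stab}
Let $\delta>0$ satisfy $2\alpha(1+\delta\sqrt B)\le\delta$. Then, for $0\le t\le T$ and all bounded measurable $\varphi$,
\[
\E\bigl[\one_{A_t}\,|q_t(\varphi)-\pi_t(\varphi)|\bigr]\le\delta\,\|\varphi\|_t.
\]
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$ the left-hand side vanishes. For $t\ge1$ put $h=|K_t\varphi-\pi_t(\varphi)|$. On $A_t$ we have $|q_t(\varphi)-\pi_t(\varphi)|\le2\eta_{t-1}(g_th)$. Enlarge $A_t$ to $A_{t-1}$, condition on $\mathcal H_{t-1}$, and apply the induction hypothesis to $g_th$. This gives
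\[
\E\bigl[\one_{A_t}|q_t(\varphi)-\pi_t(\varphi)|\bigr]
\le2\,\E\bigl[\one_{A_{t-1}}\,q_{t-1}(g_th)\bigr]
\le2\pi_{t-1}(g_th)+2\delta\|g_th\|_{t-1}.
\]
Here $\pi_{t-1}(g_th)=\pi_t(h)\le\|h\|_t$ and $\|g_th\|_{t-1}^2=\pi_t(g_th^2)\le B\|h\|_t^2$. Since $\|h\|_t\le\alpha\|\varphi\|_t$, the right-hand side is at most $2\alpha(1+\delta\sqrt B)\|\varphi\|_t\le\delta\|\varphi\|_t$.
\end{proof}

We next apply this estimate to the weights. Recall Hoeffding's inequality \cite[Theorem~2]{Hoe}: if $\overline Y$ is the average of $N$ independent variables with values in an interval of length $L$, and $s>0$, then each of the events $\{\overline Y-\E\overline Y\ge s\}$ and $\{\overline Y-\E\overline Y\le-s\}$ has probability at most $\exp(-2Ns^2/L^2)$.

\begin{lemma}[Average weights]\label{lem:weights}
With $\delta$ as in Lemma~\ref{lem:stab},
\[
\P(A_T^c)\le2TB\delta+T\exp\bigl(-N/(8B^2)\bigr).
\]
\end{lemma}

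\begin{proof}
On $A_{t-1}\setminus A_t$ we have $\eta_{t-1}(g_t)<\frac12$, and hence
\[
|q_{t-1}(g_t-1)|>\tfrac14\qquad\text{or}\qquad\eta_{t-1}(g_t)-q_{t-1}(g_t)<-\tfrac14.
\]
Note that $\pi_{t-1}(g_t-1)=0$ and $\|g_t-1\|_{t-1}^2=\pi_t(g_t)-1\le B-1\le B^2/4$. By Lemma~\ref{lem:stab} and Markov's inequality, the first alternative occurs together with $A_{t-1}$ with probability at most $2B\delta$. By Hoeffding's inequality given $\mathcal H_{t-1}$, the second has probability at most $\exp(-N/(8B^2))$. Now sum over $t=1,\dots,T$.
\end{proof}

\subsection{The final stage}

It remains to estimate one average of conditionally independent variables. We use the following form of Markov's inequality for the fourth moment, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:iid}
Let $\overline Y$ be the average of $N\ge88$ i.i.d.\ variables with values in $[-1,1]$ and mean $m$. Let $\varepsilon>0$ satisfy $N\varepsilon^2\ge2\log128$. If $m^\star\in\R$ and $D\ge0$ are such that $|m-m^\star|\le\varepsilon/2+D$, then
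\[
\P\bigl(|\overline Y-m^\star|>\varepsilon\bigr)\le\frac{10.04+33\sqrt N\,D}{42.7}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:error}]
Since $\varepsilon\le1/(3B)$, we have $N\ge18B^2\log(128T)>87B^2$, and in particular $N\ge88$. The value $\delta=2/(15NT)$ is admissible in Lemma~\ref{lem:stab}, because $2\alpha=\frac{15}{16}\delta$ and $\delta\sqrt B\le\frac1{15}$. Lemma~\ref{lem:weights} gives
\[
\P(A_T^c)\le\frac{4B}{15N}+T(128T)^{-9/4}\le\frac4{15\cdot87}+128^{-9/4}<0.0031.
\]
Let $D=|q_T(f)-\pi_T(f)|$. By Lemma~\ref{lem:stab},
\[
33\sqrt N\,\E[\one_{A_T}D]\le33\sqrt N\,\delta\le\frac{66}{15\sqrt{88}}<0.47.
\]
As $\pi_T(f)=\mu_{S_T}^{\mathrm m}(f)$ and $S_T\ge S_{\mathrm B}$, condition \eqref{A3} yields $|q_T(f)-\post(f)|\le\varepsilon/2+D$. Apply Lemma~\ref{lem:iid} to the values $f(u_T^n)$ conditionally on $\mathcal H_T$, and integrate over $A_T$. We obtain
\[
\P\bigl(|\eta_T(f)-\post(f)|>\varepsilon\bigr)\le0.0031+\frac{10.04+0.47}{42.7}<\frac14.\qedhere
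\]
\end{proof}

\begin{remark}
Lemma~\ref{lem:iid} serves only to keep the factor $2$ in the definition of $N$. Hoeffding's inequality is too weak for this even with exact independent samples: it bounds the probability of a sampling error above $\varepsilon/2$ by about $2(128T)^{-1/4}$, which exceeds $1/4$ for small $T$. If the factor $2$ is replaced by $16$, Lemma~\ref{lem:iid} can be dropped. Indeed, the inequalities of Markov and Hoeffding, each at level $\varepsilon/4$, then bound the failure probability by $\P(A_T^c)+4\delta/\varepsilon+2\exp(-N\varepsilon^2/32)<1/4$.
\end{remark}

\begin{remark}\label{rem:coupling}
Under a spectral gap alone, the particles need not be close to independent target samples in total variation. Take $\pi_t=\mathcal N(0,I_d)$ for all $t$ and the kernel $x\mapsto\mathcal N(x/2,\frac34I_d)$. Its gap is $1/2$, so $N$ and $M$ do not depend on $d$. With probability $1-N!/N^N$, two particles of the first stage share a parent. For such a pair, $d^{-1}\langle X_1^i,X_1^j\rangle\to4^{-M}$ in probability as $d\to\infty$, while the limit is $0$ for independent samples. Thus the total variation distance from $\pi_1^{\otimes N}$ is asymptotically at least $1-N!/N^N$. Lemma~\ref{lem:stab} is unaffected, since its test function is fixed before the expectation is taken.
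\end{remark}

\subsection{The cost gain}

\begin{theorem}[{\cite[Theorem~4.4]{MHCS}}]\label{th:cost}
Let Assumption~\ref{ass} hold for some $\gamma>1$, and also with $1$ in place of $\gamma$. Suppose that $\liminf_{S\to\infty}\rho_t(S)\ge\rho^*>0$ for $1\le t\le T$. For $0<\varepsilon\le\min\{\varepsilon_\gamma,\varepsilon_1\}$, run the hierarchical and the standard sampler with their respective parameters \eqref{eq:param}. Then both satisfy \eqref{eq:error} for every $f\in\mathcal F_b$, and
\[
\liminf_{\varepsilon\searrow0}\frac{\CS}{\CH}\ge\rho^*\,T\,\frac{1-\gamma^{-1}}{1-\gamma^{-T}}.
\]
If moreover
\begin{equation}\label{eq:gaplim}
\lim_{S\to\infty}\rho_t(S)=\rho_t^*>0\qquad\text{for }1\le t\le T,
\end{equation}
then
\[
\lim_{\varepsilon\searrow0}\frac{\CS}{\CH}=T\,\frac{1-\gamma^{-1}}{1-\gamma^{-T}}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:error} gives the two error bounds. The rest is the calculation of \cite{MHCS} in condensed form. Both $r_1M_1$ and $r_\gamma M_\gamma$ lie in $[\ell,\ell+1]$, where $\ell=\log(16NT)\to\infty$ as $\varepsilon\searrow0$. The samplers share $N$ and $S_T$, so
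\[
\frac{\CS}{\CH}=\frac{M_1}{M_\gamma}\cdot\frac{T}{\sum_{t=1}^T\gamma^{t-T}}
=\bigl(1+o(1)\bigr)\,\frac{r_\gamma}{r_1}\;T\,\frac{1-\gamma^{-1}}{1-\gamma^{-T}}.
\]
All accuracies tend to infinity as $\varepsilon\searrow0$. Hence $\liminf r_\gamma\ge\rho^*$, and the first claim follows from $r_1\le1$. Under \eqref{eq:gaplim}, both $r_\gamma$ and $r_1$ converge to $\min_t\rho_t^*>0$, which gives the second.
\end{proof}

Since $0<1-\gamma^{-T}<1$, this also proves Theorem~\ref{th:main}.

\section{Conclusions}

The error guarantee behind hierarchical tempering follows from one induction on the conditional sampling laws, together with elementary bounds for independent averages. The induction uses only a bound on successive density ratios and $L^2$ contraction of the mutation step. It therefore applies to any SMC sampler with multinomial resampling that satisfies \eqref{eq:two}, reversible or not. Like the theorem of \cite{MHCS}, it does not cover the approximate generalized weights or the adaptive schedules used in the experiments of that paper.

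\begin{thebibliography}{99}

\bibitem{AR} C.~Andrieu and G.~O.~Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37 (2009), 697--725.

\bibitem{CD} D.~Crisan and A.~Doucet. A survey of convergence results on particle filtering methods for practitioners. \emph{IEEE Trans. Signal Process.} 50 (2002), 736--746.

\bibitem{DM} P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{DDJ} P.~Del Moral, A.~Doucet, and A.~Jasra. Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. Ser. B} 68 (2006), 411--436.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{HSL} X.-L.~Hu, T.~B.~Sch\"on, and L.~Ljung. A basic convergence result for particle filtering. \emph{IEEE Trans. Signal Process.} 56 (2008), 1337--1348.

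\bibitem{LCV} Y.~Le Fay, N.~Chopin, and M.~Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

\bibitem{LS} H.~Lee and M.~Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553, 2024.

\bibitem{MMS} J.~Marion, J.~Mathews, and S.~C.~Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51 (2023), 1357--1375. arXiv:1803.09365.

\bibitem{MMS2} J.~Marion, J.~Mathews, and S.~C.~Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.

\bibitem{MHCS} J.~Mart\'inek, J.~Hofstadler, A.~M.~G.~Cox, and R.~Scheichl. Reducing complexity of pseudo-marginal sequential Monte Carlo via hierarchical tempering. arXiv:2610.37082, 2026.

\bibitem{Sch} N.~Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. arXiv:1204.2382, 2012.

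\end{thebibliography}

\appendix
\section{Auxiliary Proof for Section~\ref{sec:analysis}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
Put $V=\sqrt N(\overline Y-m)$. We first bound $\E(V+b)^4$ for $b\in\R$, using the reduction to two-point laws from \cite{Hoe}. Replace the summands $Y_n$ by conditionally independent random signs with conditional means $Y_n$. By Jensen's inequality, this does not decrease $\E(V+b)^4$. A sign with mean $m$ has second, third and fourth central moments
\[
1-m^2,\qquad-2m(1-m^2),\qquad(1-m^2)(1+3m^2)\le3.
\]
For signs we thus have $\E V^2=1-m^2$, $|\E V^3|\le2|m|/\sqrt N$ and $\E V^4\le3$. Consequently, in all cases,
\begin{equation}\label{eq:fourth}
\E(V+b)^4\le b^4+6b^2+3+\Bigl(\frac{8|bm|}{\sqrt N}-6|bm|^2\Bigr)\le b^4+6b^2+3.04,
\end{equation}
because the quadratic in parentheses is at most $8/(3N)<0.04$.

Now let $x=\sqrt N\varepsilon/2$ and $\Delta=\sqrt N D$. Then $x\ge\sqrt{(\log128)/2}>1.557$, so $(x+1)^4>42.7$. We may assume $\Delta\le1$, since otherwise the asserted bound exceeds $1$. As $\sqrt N|m-m^\star|\le x+\Delta$, we can write $\sqrt N(m-m^\star)=a+b$ with $|a|\le x-1$ and $|b|\le1+\Delta$. The event $|\overline Y-m^\star|>\varepsilon$ reads $|V+a+b|>2x$, and so implies $|V+b|>x+1$. By Markov's inequality and \eqref{eq:fourth}, its probability is at most
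\[
\frac{(1+\Delta)^4+6(1+\Delta)^2+3.04}{42.7}\le\frac{10.04+33\Delta}{42.7}.
\]
The last inequality holds on $[0,1]$ because its left-hand side is convex in $\Delta$ and the two sides agree at $\Delta=0$ and $\Delta=1$.
\end{proof}

\end{document}
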